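# Locally Linear Embedding on Surfaces with Boundary: Inverse Theorem, Spectral Limit, and Recovery of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample limit of locally linear embedding (LLE) on a compact surface with boundary, for $\varepsilon$-ball neighborhoods and a vanishing relative regularizer. We derive a Voronovskaya-type formula, establish the stability of the boundary layer, and prove an inverse theorem for the LLE matrix. It follows that the lowest eigenvalues, divided by $\varepsilon^5$, converge to those of a boundary energy on harmonic functions, and that the eigenvectors converge uniformly. As a consequence, suitably regularized LLE recovers the coordinates of every isometrically embedded, smooth, simply connected planar domain up to an affine map.

## 1. Introduction

A linear approximation operator is classically described by two kinds of results [2]. A Voronovskaya-type formula gives its error on a smooth function. An inverse theorem shows that a function with small error must be smooth.

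Locally linear embedding, introduced by Roweis and Saul [9], builds such an operator from data. It approximates each sample point by an affine combination of its neighbors, collects the coefficients in a matrix $W$, and returns the lowest eigenvectors of $(I-W)^{\top}(I-W)$. It was designed to unroll curved sheets, which are manifolds with boundary.

The existing asymptotic theory is largely of Voronovskaya type. Belkin and Niyogi [1] related LLE heuristically to the squared Laplacian. Donoho and Grimes [3] replaced the Laplacian by the Hessian to obtain a functional that vanishes exactly on affine functions. Ting and Jordan [10] observed from pointwise expansions that local linear smoothers impose boundary conditions on second derivatives.

Wu and Wu found the pointwise limit of $I-W$ and its dependence on the regularizer [11]. They then showed that near a boundary the weights change sign and the limiting operator is of mixed elliptic–hyperbolic type [12]. Lyons [8] studied the spectrum of that differential operator on the interval and the disc. These works leave open the convergence of the LLE eigenvectors in the presence of a boundary. The variational theory of graph Laplacians [5] does not answer this question, since its compactness argument needs symmetric nonnegative weights.

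Our aim is to settle the question for surfaces. We show that the LLE energy, divided by $\varepsilon^5$, converges spectrally to

$$
\int_{\partial\Sigma}\Big(\alpha\,\nabla^2f(\nu,\nu)-\frac{\gamma\beta}{p}\,\partial_\nu f\Big)^2p\,d\sigma
\qquad\text{subject to}\qquad \Delta f=0\ \text{ in }\Sigma .
$$

Here $p$ is the sampling density, $\nu$ is the inward normal, $\alpha,\beta>0$ are universal constants, and $\gamma\ge0$ measures the regularizer.

This has three consequences. First, the limiting coordinates are *harmonic functions*, and the boundary decides which ones are selected. Second, we obtain the spectral limit for the regularizer of [11, 12], which corresponds to $\gamma=1$. Third, for $\gamma=0$, LLE *recovers the isometric coordinates* of a simply connected flat sheet up to an affine map, without convexity or uniform sampling.

The main step is to exclude spurious modes in the boundary layer. The reduction to a half-line follows the normal-mode method for difference schemes [6], and the passage from samples to functions uses transport maps as in [5]. We use the standard trace, interpolation and elliptic regularity theorems [7] without further comment.

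Section 2 defines the operators, and Section 3 derives their asymptotics. Section 4 treats the boundary layer. The inverse theorem is proved in Section 5, the spectral limit in Section 6, and the recovery theorem in Section 7. Section 8 gives comparisons and describes the scope of the results.

## 2. Locally Linear Embedding (LLE) Operators

Let $\Sigma\subset\mathbb R^N$ be a smooth compact connected surface with nonempty smooth boundary. Let $X_1,X_2,\dots$ be independent points with a smooth positive density $p$ on $\Sigma$. We write $\sigma$ for arc length on $\partial\Sigma$ and $\nu$ for the gradient of the distance to $\partial\Sigma$. For functions on the sample, $\|f\|_n^2=n^{-1}\sum_{i\le n}f(X_i)^2$. Unlabelled norms and inner products are those of $L^2$.

**Definition 2.1.** Given $\varepsilon,r>0$, the $i$th row of $W$ minimizes

$$
\Big|X_i-\sum_jW_{ij}X_j\Big|^2+r\sum_jW_{ij}^2
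$$

subject to $\sum_jW_{ij}=1$ and $W_{ij}=0$ unless $0<|X_j-X_i|<\varepsilon$. Put $T_n=I-W$. Let $0=\lambda_1^{(n)}\le\lambda_2^{(n)}\le\cdots$ be the eigenvalues of $T_n^\top T_n$, with $\|\cdot\|_n$-orthonormal eigenvectors $f_1^{(n)}=1,f_2^{(n)},\dots$. The *LLE output* is $Y_i=(f_2^{(n)}(X_i),f_3^{(n)}(X_i))$.

**Definition 2.2.** Sequences $\varepsilon=\varepsilon_n$ and $r=r_n$ are *admissible* if

$$
\varepsilon\to0,\qquad \frac{n\varepsilon^3}{(\log n)^{3/2}}\to\infty,\qquad
\frac r{n\varepsilon^{11/2}}\to\infty,\qquad \frac r{n\varepsilon^5}\to\gamma\in[0,\infty).
$$

We assume this throughout and put $\rho=r/(n\varepsilon^4)$.

**Remark 2.3.** The third condition stops the weights from fitting the extrinsic curvature. The fourth keeps them nearly exact on affine functions of the tangent plane. The choice in [11, 12] is $r=n\varepsilon^5$. An admissible choice with $\gamma=0$ is $\varepsilon=n^{-1/4}$, $r=n\varepsilon^{21/4}$.

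We next define a model operator on the half-plane. Let $c(u)=\sqrt{(1-u^2)_+}$ and $A=\pi/16$. For $t\ge0$, put

$$
D(t)=\int_{-t}^\infty c,\qquad a(t)=\int_{-t}^\infty uc(u)\,du=\frac{c(t)^3}3,\qquad M(t)=\int_{-t}^\infty u^2c(u)\,du,
$$

$$
Z=MD-a^2,\qquad J(t,s)=M(t)-a(t)(s-t).
$$

Then $M(0)=A$ and $M(1)=2A$. By the Cauchy–Schwarz inequality, $Z$ is bounded below by a positive constant. For points $x,y$ at depths $\varepsilon t,\varepsilon s$, set

$$
k^\varepsilon(x,y)=\frac{J(t,s)}{2\varepsilon^2Z(t)}\mathbf 1_{|x-y|<\varepsilon},\qquad
S^\varepsilon u(x)=u(x)-\int k^\varepsilon(x,y)u(y)\,dy .
$$

For $t\ge1$, the kernel is uniform on a disc. We use the same notation on half-cylinders, and on the plane with the uniform kernel.

**Proposition 2.4.**

(i) *$S^\varepsilon$ annihilates affine functions.*

(ii) *On functions $u(\sigma,\varepsilon t)=e^{i\xi\sigma/\varepsilon}g(t)$, it acts as*

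$$
S_\xi g(t)=g(t)-\frac1{Z(t)}\int_0^\infty J(t,s)k_\xi(s-t)g(s)\,ds,\qquad k_\xi=\frac{\sin(\xi c)}\xi,\quad k_0=c .
$$

(iii) *For $\varphi_\xi(t)=e^{-\xi t}$, we have $S_\xi\varphi_\xi=\xi^2w_\xi/Z$, where $w_\xi=0$ on $[1,\infty)$ and, on $[0,1)$,*

$$
w_\xi(t)=a\int_0^1(1-\tau)e^{-(1-\tau)\xi t}\,\mathbb E\big[\ell(U)\cos(\tau\xi U)-PU\sin(\tau\xi U)\big]\,d\tau. \tag{2.1}
$$

*Here $P=M+ta$, $\ell(y)=Mt+a(1+3t^2-y^2)/4$, and $U$ has density proportional to $(c(t)^2-y^2)_+$.*

*Proof.* Parts (i) and (ii) follow by integrating in the tangential variable.

For (iii), write a displacement with tangential part $y$ and normal part $u$ as $z=-u+iy$. Put

$$
\Psi(z)=e^{\xi z}-1-\xi z=\xi^2z^2\int_0^1(1-\tau)e^{\tau\xi z}d\tau.
$$

The integral of $(M+a\operatorname{Re}z)\Psi$ over the unit disc vanishes. Hence, by (i),

$$
e^{\xi t}ZS_\xi\varphi_\xi=\frac12\int_{\rm cap}(M+a\operatorname{Re}z)\Psi,\qquad {\rm cap}=\{|z|<1,\ \operatorname{Re}z>t\}.
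$$

If $F/z^{j+1}$ is entire, apply Green's formula to $(\bar z^{j+1}-z^{-j-1})F$, which vanishes on the arc. This gives

$$
\int_{\rm cap}\bar z^jF=\frac1{2(j+1)}\int_{-c(t)}^{c(t)}(1-|z|^{2j+2})\frac{F(z)}{z^{j+1}}\,dy,\qquad z=t+iy .
$$

Use this with $j=0,1$. Formula (2.1) follows because $Mz+\frac a2z^2+\frac a4(1+|z|^2)=\ell(y)+iPy$ and $\int(c(t)^2-y^2)_+dy=4a$. ∎

Since $\mathbb EU^2=c^2/5$, we have

$$
w_0=\frac{aH}2,\qquad H:=\mathbb E\,\ell(U)=Mt+\frac{a(1+4t^2)}5,\qquad H'=P,\quad P'=a. \tag{2.2}
$$

Let $2b_0(t)$ be the tangential second moment of $k^1$, and put

$$
b_1=w_0/Z,\qquad b_2=a/(2Z).
$$

Letting $\xi\to0$ in (iii) shows that the normal second moment is $2(b_0-b_1)$. For $t\ge1$, we have $b_0=1/8$ and $b_1=b_2=0$.

## 3. Voronovskaya-Type Asymptotics

In this section we compare $T_n$ with the model, first on smooth functions and then on rough ones.

We need the following theorem of García Trillos and Slepčev [4]. On a bounded connected planar Lipschitz domain, take $n$ samples from a density bounded above and away from zero. With probability $1-O(n^{-2})$, some map transports the density to the empirical measure and moves no point by more than $C(\log n)^{3/4}n^{-1/2}$.

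Apply this on each triangle of a fixed triangulation of $\Sigma$, conditionally on the sample counts, and control the counts by Hoeffding's inequality. Almost surely, for all large $n$, we obtain a map $\Phi:\Sigma\to\{X_1,\dots,X_n\}$ with

$$
\operatorname{dist}(x,\Phi x)\le h:=C\frac{(\log n)^{3/4}}{\sqrt n},\qquad \int_{\Phi^{-1}(X_i)}p=\frac{1+O(h)}n .
$$

The rest of the argument is deterministic. Admissibility gives

$$
\eta:=h/\varepsilon+\varepsilon+\varepsilon^2/\rho=o(\varepsilon^{1/2}).
$$

**Theorem 3.1 (Voronovskaya-type theorem).** *Let $t=\operatorname{dist}(X_i,\partial\Sigma)/\varepsilon$ and $z_j=(X_j-X_i)/\varepsilon$. Uniformly over $i$ and its neighbors $j$,*

$$
W_{ij}=\frac{M(t)-a(t)\,\nu\cdot z_j+O(\eta)}{2n\varepsilon^2p(X_i)Z(t)} . \tag{3.1}
$$

*For smooth $F$,*

$$
\varepsilon^{-2}T_nF(X_i)=-b_0(t)\Delta F+b_1(t)\nabla^2F(\nu,\nu)-\frac{\rho}{\varepsilon p}\,b_2(t)\,\partial_\nu F+O(\eta\|F\|_{C^3}). \tag{3.2}
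$$

*Proof.* Write $[\,\cdot\,]$ for the sum over neighbors divided by $n\varepsilon^2p$, where $p=p(X_i)$. The Lagrange equations give

$$
W_{ij}\propto1-\theta\cdot z_j,\qquad \theta=([zz^\top]+\rho/p)^{-1}[z].
$$

Split $\mathbb R^N$ into the tangent plane at $X_i$ and its orthogonal complement. Replacing sums by integrals through $\Phi$ shows that the tangential moments are those of the truncated unit disc, up to $O(\eta)$. In particular, the tangential block of $[zz^\top]$ is uniformly positive definite.

We have $z_j^\perp=O(\varepsilon)$, and the Schur complement of the tangential block in $[zz^\top]+\rho/p$ is at least $\rho/p$. Therefore

$$
\theta^\perp=O(\varepsilon/\rho),\qquad \theta^{\rm tan}=(a/M)\nu+O(\eta),\qquad [1-\theta\cdot z]=2Z/M+O(\eta).
$$

This proves (3.1).

The exact identity $[(1-\theta\cdot z)z]=\rho\theta/p$ shows that the tangential part of $\sum_jW_{ij}z_j$ is $(\rho/p)(b_2\nu+O(\eta))$. Tangent-plane coordinates agree with normal coordinates to second order. Taylor's formula, with the second moments supplied by (3.1), now gives (3.2). ∎

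To treat rough functions, fix a small $\delta>0$ and a partition of unity $\{\chi_j\}$ of the following kind.

- Near each boundary circle, use arc length and depth as coordinates on a half-cylinder. The cutoff for this collar depends only on depth, equals $1$ up to depth $\delta$, and vanishes beyond $2\delta$.
- The other cutoffs are supported in interior normal-coordinate discs of radius $\delta/2$.

The overlap of the slightly enlarged supports can be bounded independently of $\delta$. Constants $C$ do not depend on $\delta$, constants $C_\delta$ may, and $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

Given a decomposition $f=F+\varepsilon^2g$ on the sample, with $F\in H^2(\Sigma)$, put

$$
u=F+\varepsilon^2g\circ\Phi,\qquad v=(T_nf)\circ\Phi,\qquad B^2=\|F\|_{H^2}^2+\|g\|_n^2. \tag{3.3}
$$

**Lemma 3.2.** *Let $\mathcal U=\operatorname{supp}\chi_j$ and $\delta'=\delta$, or let $\mathcal U$ be the part of a collar of depth at most $\delta'\le2\delta$. Let $\mathcal U^+$ be its $3\varepsilon$-neighborhood. On $\mathcal U$,*

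$$
v=S^\varepsilon u+\mu\cdot\nabla F+E,\qquad |\mu|\le C\varepsilon^2,
$$

$$
\|E\|_{L^2(\mathcal U)}\le C\varepsilon^2(\delta'+\eta)\big(\|F\|_{H^2(\mathcal U^+)}+\|g\circ\Phi\|_{L^2(\mathcal U^+)}\big).
$$

*Proof.* Work in the chart, where the metric is Euclidean up to $O(\delta'+\varepsilon)$. Put $k_n(x,y)=W_{\Phi x,\Phi y}/|\Phi^{-1}(\Phi y)|$.

By (3.1), $|(k_n-k^\varepsilon)(x,x+z)|\le C\varepsilon^{-2}(\delta'+\eta)$, unless $|z|$ is within $C(\delta'+\eta)\varepsilon$ of $0$ or $\varepsilon$. In that case the bound is $C\varepsilon^{-2}$. The difference is thus dominated by a function of $z$ supported in $|z|\le2\varepsilon$ with integral $O(\delta'+\eta)$. Young's inequality handles the term $\varepsilon^2g$.

For $F$, put $\mathcal R(x,y)=F(y)-F(x)-\nabla F(x)\cdot(y-x)$ and $e(x)=\mathcal R(x,\Phi x)$. Subtracting an affine approximant on each disc or half-disc of radius $Ch$, and using $H^2\subset C^0$, gives $\|e\|\le Ch^2\|\nabla^2F\|$ locally. We record the consequence

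$$
\|F\circ\Phi-F\|\le C(h\|F\|_{H^1}+h^2\|F\|_{H^2}). \tag{3.4}
$$

Let $\mu(x)$ be the value at $\Phi x$ of $T_n$ applied to the coordinate functions. By (3.2), $\mu=O(\varepsilon^2)$. We have $S^\varepsilon F=-\int k^\varepsilon\mathcal R\,dy$, while

$$
T_nF(\Phi x)=\mu\cdot\nabla F(x)-\int k_n\big[\mathcal R(x,y)+e(y)-e(x)+(\nabla F(y)-\nabla F(x))\cdot(\Phi y-y)\big]dy .
$$

For $y=x+z$ with $|z|\le2\varepsilon$, the $L^2(dx)$ norm of $\mathcal R$ is at most $C\varepsilon^2\|\nabla^2F\|$. That of the remaining terms in the bracket is at most $Ch\varepsilon\|\nabla^2F\|$. Minkowski's inequality finishes the proof. ∎

## 4. Stability of the Boundary Layer

The kernel $J$ changes sign, so no maximum principle is available. We use instead the quadratic form

$$
Q_\xi(g)=\langle Zg,S_\xi g\rangle,\qquad g\in L^2(0,\infty)\ \text{real}.
$$

The idea is that $Q_\xi$ has at most one negative direction, and that orthogonality to $w_\xi$ removes it.

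**Theorem 4.1.** *Let $\xi\ge0$. If $Q_\xi(g)=0$ and $\langle g,w_\xi\rangle=0$, then $g=0$. For $\xi=0$, one may replace $w_0$ by any convex combination of $w_0$ and $a$.*

*Proof.* **Step 1: symmetrization.** Let $\bar J(t,s)=\frac12(J(t,s)+J(s,t))$. For $0\le u=s-t\le1$,

$$
\bar J=M(t)+\frac12\int_t^sx\,c(x)(x-u)\,dx\ge A-\frac{u^3}{12}\ge A\,c(u). \tag{4.1}
$$

With $c$ and $k_\xi$ evaluated at $s-t$, we have

$$
Q_\xi(g)=\frac12\iint\bar Jk_\xi\,(g(t)-g(s))^2+\int\Big(V(t)+\int\bar J\,(c-k_\xi)\,ds\Big)g(t)^2dt, \tag{4.2}
$$

where $V=Z-\int\bar Jc\,ds$. Since $J(s,t)=P(s)-ta(s)$,

$$
2V(t)=-(2A-M)D-a^2+\int_0^1\big(2A-P(s)+ta(s)\big)c(s-t)\,ds .
$$

Here $2A-P(s)=\int_s^1a\ge0$, so $V\ge0$ on $[1,\infty)$.

For $t\le1$, use $c(u)\ge1-u^2$ and the moments

$$
\int_0^1s^ja(s)\,ds=\frac\pi{16},\ \frac1{15},\ \frac\pi{96},\ \frac2{105}\qquad(j=0,1,2,3).
$$

They bound the integral in $2V$ below by $\frac{19}{315}+At(1-t^2)+\frac{t^2}{15}$. Also $D\le\frac\pi4+t$, and $M\ge A(1+t^3)$ because $c$ decreases on $[0,1]$. Collecting terms,

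$$
2V+\tfrac43A(1-t^2)\ge0.0567+t^2\big(0.138-0.043t-0.137t^2+\tfrac19t^4\big).
$$

The bracket exceeds $0.059$, as one sees by using $t\le(1+t^2)/2$ and completing the square. Since $2A/7<0.0562$,

$$
V(t)\ge A\Big(\frac{1+t^2}7-\frac23c(t)^2\Big),\qquad 0\le t\le1. \tag{4.3}
$$

**Step 2: one negative direction.** On $[0,1]^2$, (4.1) gives $\bar J\,c(s-t)\ge A\,c(t)^2c(s)^2$. Since $\int_0^1c^2=2/3$, formulas (4.2) and (4.3) yield

$$
Q_0(g)\ge A\Big(\int_0^1\frac{1+t^2}7g^2-\langle c^2,g\rangle^2\Big).
$$

Let $\xi\le5/2$ and $\vartheta=\operatorname{sinc}\xi$, where $\operatorname{sinc}x=(\sin x)/x$. Both $\operatorname{sinc}x$ and $(1-\operatorname{sinc}x)/x^2$ decrease on $[0,\pi]$. Hence $k_\xi\ge\vartheta c$ and $c-k_\xi\ge(1-\vartheta)c^3$, so that

$$
Q_\xi(g)\ge\vartheta Q_0(g)+(1-\vartheta)\int\Big(V+\int\bar Jc^3ds\Big)g^2 .
$$

For $t\le1$, we have $\int\bar Jc^3ds\ge A\int_{-t}^1c^4\ge A(\frac8{15}+t-\frac23t^3)$. By (4.3), the last bracket is at least $At$ there. Thus

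$$
Q_\xi(g)\ge\vartheta A\Big(\int_0^1q_\xi g^2-\langle c^2,g\rangle^2\Big),\qquad q_\xi=\frac{1+t^2}7+\Lambda t,\quad\Lambda=\frac1\vartheta-1. \tag{4.4}
$$

It now suffices to find a constant multiple $y$ of $w_\xi/c^2$ with

$$
I:=\int_0^1\frac{c^4(1-y)^2}{q_\xi}\,dt<1. \tag{4.5}
$$

Indeed, we then have $\langle c^2,g\rangle^2=\langle c^2(1-y),g\rangle^2\le I\int_0^1q_\xi g^2$, so $g=0$ on $[0,1]$. Both terms of (4.2) are then nonnegative. The first forces $g$ to be constant, hence zero.

**Step 3: bounds for $w_\xi$.** By (2.2), $H(t)=\int_{-1}^t(t-s)\frac{c(s)^3}3ds$. It is a convolution of log-concave functions, so it is log-concave. Consequently $P/H\le P(0)/H(0)=15A<3$.

The function $\ell$ is nonnegative on the range of $U$ and decreases in $y^2$, so $\mathbb E[\ell(U)U^2]\le Hc^2/5$. With $\zeta=\tau\xi\le5/2$, the expectation in (2.1) therefore lies between

$$
H\Big(1-c^2\Big(\frac{3\zeta}5+\frac{\zeta^2}{10}\Big)\Big)\quad\text{and}\quad H .
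$$

Put $x=\xi t$ and $G(x)=\int_0^12(1-\tau)e^{-(1-\tau)x}d\tau$. Jensen's inequality, log-convexity, and $G(5/2)<0.229<e^{-1.45}$ give

$$
e^{-2x/3}\le G(x)\le e^{-0.58x}.
$$

A log-concave density on $[0,1]$ has variance at most $1/12$. To see this, compare it with the truncated exponential density of the same mean, which it crosses at most twice.

Give $\tau$ the density proportional to $(1-\tau)e^{x\tau}$. Its mean equals $1/3$ at $x=0$, and the derivative of the mean in $x$ is the variance. Hence $\mathbb E\tau\le\frac13+\frac{5t}{24}$ and $\mathbb E\tau^2\le(\mathbb E\tau)^2+\frac1{12}$. It follows that $c^2\mathbb E\tau\le\frac{11}{30}$ and $c^2\mathbb E\tau^2\le0.23$.

Since $0.22\xi+0.023\xi^2\le0.28\xi$, the function $y=6\kappa w_\xi/c^2$ satisfies, for every $\kappa>0$,

$$
y_-:=\kappa\,cH\,(1-0.28\xi)e^{-2\xi t/3}\ \le\ y\ \le\ \kappa\,cH\,e^{-0.58\xi t}=:y_+ .
$$

**Step 4: the range $\xi\le5/2$.** Both $y_\pm$ are log-concave in $t$. The minimum of $y_-$ on $[0,0.7]$ is therefore attained at an endpoint, and $\log y_+$ lies below its tangent at any point $t_*$. From $cH(0)=1/15$ and

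$$
M=A+\tfrac18\big(\arcsin t-t(1-2t^2)c\big),\qquad (\log cH)'=P/H-t/c^2,
$$

we obtain the following values.

| $\xi$ | $\kappa$ | $t_*$ | $cH(t_*)$ | $(\log cH)'(t_*)$ | $\min_{[0,0.7]}y_-$ | $\max_{[0,1]}y_+$ |
|---|---|---|---|---|---|---|
| $0$ | $7.5$ | $0.7$ | $0.1973$ | $-0.008$ | $\ge0.5$ | $\le1.5$ |
| $3/2$ | $13$ | $0.535$ | $0.1826$ | $0.871$ | $\ge0.5$ | $\le1.5$ |
| $5/2$ | $18.8$ | $0.385$ | $0.1533$ | $1.447$ | $\ge0.34$ | $\le1.66$ |

Interpolate $\log\kappa$ linearly between these values of $\xi$. On each of the two intervals, $\log y_+$ is affine and $\log y_-$ is concave in $\xi$, so the weaker endpoint bound holds throughout. In particular, $|1-y|\le1$ on $[0.7,1]$, where $\int_{0.7}^1c^4<0.0284$.

For $\xi\le3/2$, use $\int_0^1c^4/(1+t^2)=\pi-8/3$ to get

$$
I\le\frac74\Big(\pi-\frac83\Big)+\frac34\cdot\frac{7\cdot0.0284}{1.49}<0.94 .
$$

For $3/2\le\xi\le5/2$, we have $\Lambda>1/2$. Direct integration gives $\int_0^1c^4/(\frac17+\frac t2)<2.03$, so

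$$
I\le0.66^2\cdot2.03+\frac{0.0284}{0.49}<0.95 .
$$

This proves (4.5). The function $3a/c^2=c$ also satisfies the bounds in the first row, and these bounds are preserved by convex combinations. This proves the last assertion of the theorem.

**Step 5: the range $\xi\ge5/2$.** We have $|k_\xi|\le k_{5/2}$, because $\operatorname{sinc}(5/2)>0.239>\sup_{x\ge\pi}|\operatorname{sinc}x|$. Since $\bar J\ge0$, it follows that $Q_\xi(g)\ge Q_{5/2}(|g|)$.

At $\xi=5/2$ we have $\Lambda>3.17$. Then (4.5) holds with $y=0$, since $I\le\Lambda^{-1}\log(1+7\Lambda)<1$. So $Q_{5/2}$ is positive on all nonzero functions. ∎

We now turn Theorem 4.1 into estimates. Put

$$
|g|_\xi=\inf_{G\in H^2(0,\infty)}\big(\|G''\|+\xi^2\|G\|+\|g-G\|\big).
$$

**Proposition 4.2.**

(i) *The kernel of $S_0^*$ in $L^2(0,\infty)$ is spanned by a unit vector $\omega$ with $t^j\omega\in L^2$ for all $j$. Its sign can be chosen so that*

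$$
\alpha:=\langle\omega,b_1\rangle=\langle\omega,b_0\rangle>0,\qquad\beta:=\langle\omega,b_2\rangle>0 .
$$

(ii) *For $g\in L^2$, we have $|g|_0\le C\|S_0g\|$ and*

$$
|g|_\xi\le C\big(\|S_\xi g\|+|\xi|^{-1/2}|\langle\omega,S_\xi g\rangle|\big),\qquad\xi\ne0 .
$$

*Proof.* Let $g^o$ be the odd extension of $g$, and let $L_\xi g$ be the restriction of $g^o-\frac2\pi k_\xi*g^o$ to $(0,\infty)$. At frequency $\zeta$, this operator has multiplier $m(\sqrt{\xi^2+\zeta^2})$, where

$$
m(x)=1-\frac1\pi\int_{|z|<1}\cos(x\operatorname{Re}z)\asymp\frac{x^2}{1+x^2},\qquad\frac1{m(x)}=\frac8{x^2}+m_1(x).
$$

The function $m_1$ is smooth and bounded, with bounded derivatives of every order. Taking $G=(1+\xi^2-\partial^2)^{-1}g^o$ shows that $|g|_\xi\le C\|L_\xi g\|$.

The difference $K_\xi=S_\xi-L_\xi$ has a bounded kernel supported in $[0,1]\times[0,2]$. Moreover, $K_\xi=K_0+O(\xi^2)$ and $K_0t=0$.

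*The case $\xi=0$.* For $y\in L^2$, define

$$
Ry(t)=-8\int_0^t(t-s)y(s)\,ds+m_1(-i\partial)y^o(t).
$$

Then $L_0Ry=y$, so $S_0R=I+K_0R$ is Fredholm of index zero on $L^2$. An odd tempered distribution annihilated by the multiplier $m$ is a multiple of $t$. Hence $RL_0g-g$ is a multiple of $t$ whenever $g$ is constant or in $L^2$, and

$$
S_0g=(I+K_0R)L_0g. \tag{4.6}
$$

In particular, $y_0=L_01\ne0$ lies in the kernel of $I+K_0R$. There is therefore a unit vector $\omega$ orthogonal to its range, and (4.6) gives $S_0^*\omega=0$.

For any nonzero real $\omega'\in\ker S_0^*$, we have $Q_0(\omega'/Z)=0$. Theorem 4.1 shows that $\omega'$ is not orthogonal to any convex combination of $b_1$ and $b_2$. Thus $\ker S_0^*$ is one-dimensional, and $\alpha,\beta$ are nonzero with the same sign. The kernel of $I+K_0R$ is then spanned by $y_0$.

The identity $\omega=-R^*K_0^*\omega$ gives the decay. Indeed, $K_0^*\omega$ has compact support, the adjoint of the integral term in $R$ preserves compact support, and $m_1(-i\partial)$ preserves polynomially weighted $L^2$. We may therefore pair $\omega$ with $S_0t^2=2(b_1-b_0)$ and obtain zero. This proves (i).

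By (4.6), there is a constant $z$ such that $y=L_0(g-z)$ has norm at most $C\|S_0g\|$. Since $g-Ry$ is affine, $|g|_0\le C\|S_0g\|$.

*Small $\xi>0$.* We have $L_\xi^{-1}y=G+m_1(\sqrt{\xi^2-\partial^2})y^o$, where

$$
-G''+\xi^2G=8y,\qquad G(0)=0,\qquad \|G'\|_\infty\le C\xi^{-1/2}\|y\|.
$$

Hence $L_\xi^{-1}y=G'(0)t+Ry+O(\xi\|y\|)$ in $L^2(0,2)$, and

$$
S_\xi L_\xi^{-1}=I+K_0R+O(\xi) \tag{4.7}
$$

in operator norm.

By the mean value property, $L_\xi\varphi_\xi$ is supported in $[0,1]$. It tends to $y_0$ as $\xi\to0$. We can therefore write $g=z\varphi_\xi+L_\xi^{-1}y$ with $y\perp y_0$. Proposition 2.4(iii) and (4.7) give

$$
\|y\|\le C(\|S_\xi g\|+|z|\xi^2),\qquad\langle\omega,S_\xi g\rangle=z\xi^2(\alpha+o(1))+O(\xi\|y\|).
$$

Thus $|z|\xi^2\le C(|\langle\omega,S_\xi g\rangle|+\xi\|S_\xi g\|)$ and $\|y\|\le C\|S_\xi g\|$. Since $|g|_\xi\le C(|z|\xi^{3/2}+\|y\|)$, part (ii) holds for $0<\xi\le\xi_0$, with some $\xi_0>0$.

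*The case $\xi\ge\xi_0$.* The operator $L_\xi$ is invertible, so $S_\xi$ is Fredholm of index zero. If $S_\xi^*\omega'=0$, then $g=\omega'/Z$ satisfies $Q_\xi(g)=0$ and $\xi^2\langle g,w_\xi\rangle=\langle\omega',S_\xi\varphi_\xi\rangle=0$. Theorem 4.1 therefore shows that $S_\xi$ is invertible.

It is norm-continuous in $\xi$ and tends to $I$ as $\xi\to\infty$. Hence $|g|_\xi\le\|g\|\le C\|S_\xi g\|$ uniformly. Finally, $S_{-\xi}=S_\xi$. ∎

## 5. Inverse Theorem

We now show that a small LLE residual forces two derivatives of smoothness. We measure smoothness by the $K$-functional

$$
\|f\|_{n,\varepsilon}^2=\inf\big\{\|F\|_{H^2}^2+\|g\|_n^2:\ f=F+\varepsilon^2g\text{ on the sample}\big\}.
$$

On $\Sigma$, a half-cylinder, or the plane, define $\|u\|_\varepsilon$ in the same way with $\|g\|$ in place of $\|g\|_n$. On a half-cylinder, put

$$
\Gamma u(\sigma)=\int_0^\infty\omega(t)u(\sigma,\varepsilon t)\,dt,\qquad\text{so that}\quad\|\Gamma u\|\le\varepsilon^{-1/2}\|u\| .
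$$

**Lemma 5.1.** *In the notation (3.3), with $\chi$ any collar cutoff,*

$$
\varepsilon^{-2}\Big(\sum_j\|S^\varepsilon(\chi_ju)-\chi_jv\|^2\Big)^{1/2}\le(C\delta+o(1))B+C_\delta\|F\|_{H^1}, \tag{5.1}
$$

$$
\varepsilon^{-2}\|\Gamma(S^\varepsilon(\chi u)-\chi v)\|\le C\|F\|_{H^{7/4}}+o(1)B. \tag{5.2}
$$

*Proof.* The commutator $S^\varepsilon(\chi_ju)-\chi_jS^\varepsilon u$ equals $\int k^\varepsilon(x,y)(\chi_j(x)-\chi_j(y))u(y)\,dy$. Since $S^\varepsilon\chi_j=O_\delta(\varepsilon^2)$, its norm is at most $C_\delta(\varepsilon^2\|F\|_{H^1}+\varepsilon^3B)$. Lemma 3.2 and bounded overlap give (5.1).

In (5.2), the commutator is supported at depth at least $\delta/2$, so the decay of $\omega$ makes its contribution $o(1)B$. The term $\mu\cdot\nabla F$ is controlled by $\omega\in L^1$ and the trace theorem on circles of constant depth. For $E$, apply Lemma 3.2 on successive strips of width $\varepsilon$:

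$$
\varepsilon^{-2}\|\Gamma(\chi E)\|\le C\varepsilon^{-1/2}B\sum_{j\ge0}\|\omega\|_{L^2(j,j+1)}\big((j+1)\varepsilon+\eta\big)\le C\eta\varepsilon^{-1/2}B=o(1)B .
$$

This proves (5.2). ∎

**Theorem 5.2 (Inverse theorem).** *For all large $n$, every function $f$ on the sample satisfies*

$$
\|f\|_{n,\varepsilon}\le C\big(\varepsilon^{-5/2}\|T_nf\|_n+\|f\|_n\big).
$$

*Proof.* On a half-cylinder, apply Proposition 4.2(ii) at each tangential frequency $k$, with $\xi=\varepsilon k$. Plancherel's theorem gives

$$
\|u\|_\varepsilon\le C\big(\varepsilon^{-2}\|S^\varepsilon u\|+\varepsilon^{-2}\|\Gamma S^\varepsilon u\|+\|u\|\big). \tag{5.3}
$$

Indeed, a nonzero mode with profile $g$ contributes at most $C\varepsilon^{-3/2}|g|_\xi$, and $\varepsilon^{-3/2}|\xi|^{-1/2}\le C\varepsilon^{-2}$. First normal derivatives are controlled by interpolation. For the zero mode, the additional $L^2$ norm is controlled by $\|u\|$. On the plane, the multiplier $m$ gives (5.3) without the middle term.

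Take an optimal decomposition of $f$, so that $B=\|f\|_{n,\varepsilon}$ in (3.3). We have

$$
\|u\|_\varepsilon^2\le C\sum_j\|\chi_ju\|_\varepsilon^2+C_\delta\|u\|^2,
$$

with the norms of $\chi_ju$ taken in the charts. To see this, multiply optimal decompositions of the $\chi_ju$ by slightly larger cutoffs, add them, and absorb the lower-order terms by interpolation.

Apply (5.3) and Lemma 5.1 to each $\chi_ju$. Interpolate the $H^1$ and $H^{7/4}$ norms of $F$ between $H^2$ and $L^2$. By (3.4), $\|F\|+\|u\|\le C\|f\|_n+o(1)B$. Thus

$$
\|u\|_\varepsilon\le C\varepsilon^{-5/2}\|T_nf\|_n+C_\delta\|f\|_n+(C\delta+o(1))B. \tag{5.4}
$$

To return to the sample, write optimally $u=F_1+\varepsilon^2g_1$ and put $F_2=F-F_1$. Then $\|F_2\|_{H^2}\le CB$ and $\|F_2\|\le C\varepsilon^2B$, so $\|F_2\|_{H^1}\le C\varepsilon B$. Moreover,

$$
(f-F_1)\circ\Phi=\varepsilon^2g_1+(F_2\circ\Phi-F_2).
$$

By (3.4), the last term has norm at most $C\eta\varepsilon^2B$. Hence $B\le C\|u\|_\varepsilon+C\eta B$. Insert (5.4), fix $\delta$ small, and take $n$ large. ∎

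## 6. Spectral Limit

Let $\kappa_g$ be the geodesic curvature of $\partial\Sigma$ with respect to $\nu$. Define the bounded operator $\mathcal B:H^2(\Sigma)\to H^{-1/2}(\partial\Sigma)$ by

$$
\mathcal Bf=-\alpha\big(\partial_\sigma^2f-\kappa_g\partial_\nu f\big)-\frac{\gamma\beta}p\,\partial_\nu f .
$$

For smooth $f$, the expression in parentheses is $\Delta f-\nabla^2f(\nu,\nu)$. Put

$$
\mathcal H=\{f\in H^2(\Sigma):\Delta f=0,\ \mathcal Bf\in L^2(\partial\Sigma)\},\qquad
\mathcal E(f)=\int_{\partial\Sigma}(\mathcal Bf)^2p\,d\sigma .
$$

By elliptic regularity and interpolation, $\mathcal E(f)^{1/2}+\|f\|$ is equivalent on $\mathcal H$ to the $H^2(\partial\Sigma)$ norm of the trace. Thus $\mathcal E$ is closed, its domain embeds compactly in $L^2(p)$, and smooth harmonic functions are dense in that domain. Let $0=\lambda_1\le\lambda_2\le\cdots\to\infty$ be its eigenvalues relative to $L^2(p)$.

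**Theorem 6.1 (Spectral limit of LLE).** *For admissible parameters, almost surely,*

$$
\varepsilon^{-5}\lambda_j^{(n)}\longrightarrow\lambda_j\qquad\text{for every }j .
$$

*Moreover, every subsequence has a further subsequence along which, for every $j$,*

$$
\max_{i\le n}|f_j^{(n)}(X_i)-f_j(X_i)|\longrightarrow0,
$$

*where the $f_j$ are $L^2(p)$-orthonormal eigenfunctions of $\mathcal E$ with eigenvalues $\lambda_j$.*

The proof uses a lower and an upper bound for the energy.

**Lemma 6.2.** *Suppose that $\|f_n\|_n$ and $\varepsilon^{-5/2}\|T_nf_n\|_n$ are bounded. Along a subsequence, $f_n=F_n+\varepsilon^2g_n$ with $\|g_n\|_n$ bounded and $F_n\rightharpoonup f$ in $H^2$. For any such limit, $f\in\mathcal H$ and*

$$
\mathcal E(f)\le\liminf\varepsilon^{-5}\|T_nf_n\|_n^2 .
$$

*Proof.* The first assertion follows from Theorem 5.2. The convergence of $F_n$ is strong in $H^{7/4}$ and hence uniform. We claim that, in the notation (3.3),

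$$
\varepsilon^{-2}v_n\to-\tfrac18\Delta f,\qquad\varepsilon^{-2}\Gamma(\chi v_n)\to\mathcal Bf. \tag{6.1}
$$

The first limit is taken against interior test functions, and the second against each Fourier mode of the boundary.

For the restrictions of a fixed smooth function, (6.1) follows from (3.2) and Proposition 4.2(i). To pass to the general case, we prove two bounds for arbitrary sequences with $B_n\le B$ and $F_n\rightharpoonup f$.

First, let $\psi$ be an interior test function. Away from the boundary, $S^\varepsilon$ is symmetric and is $O(\varepsilon^2)$ on smooth functions. Thus (5.1) gives

$$
\limsup\varepsilon^{-2}|\langle\psi,v_n\rangle|\le C_{\psi,\delta}\|f\|_{H^2}+C_\psi\delta B .
$$

Second, let $\hat u(t)$ be the coefficient of $\chi u_n$ at frequency $k$ and depth $\varepsilon t$. The corresponding coefficient of $\Gamma S^\varepsilon(\chi u_n)$ is $\langle\omega,(S_{\varepsilon k}-S_0)\hat u\rangle$. The kernel of $S_{\varepsilon k}-S_0$ is $O(\varepsilon^2k^2)$ and vanishes for $|t-s|>1$. This coefficient is therefore at most $C_k\varepsilon^2(\|F_n\|_\infty+\varepsilon^{3/2}B)$ in modulus. By (5.2), the modulus of the coefficient of $\varepsilon^{-2}\Gamma(\chi v_n)$ has upper limit at most $C_k\|f\|_{H^2}$.

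Apply both bounds to $f_n-F$, with $F$ smooth. Letting $F\to f$ in $H^2$, and then $\delta\to0$ in the first bound, proves (6.1).

Since $\|v_n\|=O(\varepsilon^{5/2})$, the first limit gives $\Delta f=0$, and the second holds weakly in $L^2(\partial\Sigma)$. Finally, $\|\omega\|=1$, and the function $\varepsilon^{-1/2}\omega(\cdot/\varepsilon)$ concentrates at depth zero. The Cauchy–Schwarz inequality therefore gives

$$
\int_{\partial\Sigma}|\varepsilon^{-2}\Gamma(\chi v_n)|^2p\,d\sigma\le\varepsilon^{-5}\|T_nf_n\|_n^2+o(1).
$$

Weak lower semicontinuity completes the proof. ∎

**Lemma 6.3.** *For every $\theta>0$, there are linear maps $f\mapsto f_n$ on smooth harmonic functions such that $\max_i|f_n(X_i)-f(X_i)|\to0$ and*

$$
\varepsilon^{-5/2}\|T_nf_n\|_n\le\mathcal E(f)^{1/2}+C\theta\|f\|_{C^2}+o(1)\|f\|_{C^3}.
$$

*Proof.* The closure of the range of $S_0$ is $\omega^\perp$. We can thus choose smooth $\zeta_1,\zeta_2$ with compact support in $[0,\infty)$ such that

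$$
\|b_i+S_0\zeta_i-\langle\omega,b_i\rangle\omega\|\le\theta .
$$

On $\partial\Sigma$, put $\phi_1=\nabla^2f(\nu,\nu)$ and $\phi_2=-\gamma\,\partial_\nu f/p$. Define

$$
g(\sigma,\varepsilon t)=\sum_{i=1}^2\zeta_i(t)\phi_i(\sigma),\qquad f_n=f+\varepsilon^2g .
$$

Apply (3.2) to $f$, and apply Lemma 3.2 to $\varepsilon^2g$ with $F=0$ and $\delta'=O(\varepsilon)$. Since $\eta=o(\varepsilon^{1/2})$,

$$
\varepsilon^{-2}(T_nf_n)\circ\Phi=\sum_{i=1}^2(b_i+S_0\zeta_i)(t)\phi_i(\sigma)+o(\varepsilon^{1/2})\|f\|_{C^3}\qquad\text{in }L^2(\Sigma).
$$

In $L^2(d\sigma\,dt)$, the sum is within $C\theta\|f\|_{C^2}$ of $\omega(t)\mathcal Bf(\sigma)$. On its support, the area element is $(1+o(1))\varepsilon\,d\sigma\,dt$. The bound follows. ∎

*Proof of Theorem 6.1.* Lemma 6.3 and the min–max principle give $\limsup\varepsilon^{-5}\lambda_j^{(n)}\le\lambda_j$.

Lemma 6.2 then applies to each eigenvector. A diagonal subsequence yields orthonormal limits $f_1,f_2,\dots\in\mathcal H$. Applying the same lemma to linear combinations gives $\mathcal E\le\liminf\varepsilon^{-5}\lambda_j^{(n)}$ on the unit sphere of $\operatorname{span}(f_1,\dots,f_j)$. Hence the eigenvalues converge. Since $\mathcal E(f_j)\le\lambda_j$, induction shows that each $f_j$ is an eigenfunction with eigenvalue $\lambda_j$.

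For uniform convergence, note that $W$ has entries $O((n\varepsilon^2)^{-1})$ and $O(n\varepsilon^2)$ nonzero entries in each row and column. Thus

$$
\|Wg\|_\infty+\|W^\top g\|_\infty\le C\varepsilon^{-1}\|g\|_n.
$$

A normalized eigenvector $f_n=F_n+\varepsilon^2g_n$ with eigenvalue $\lambda=O(\varepsilon^5)$ therefore satisfies

$$
(1-\lambda)f_n=Wf_n+W^\top T_nf_n=WF_n+O(\varepsilon).
$$

The functions $F_n$ converge uniformly to a continuous limit, and $W$ is local, with unit row sums and bounded absolute row sums. This proves the last assertion. ∎

**Example 6.4.** On the uniformly sampled unit disc, the eigenfunctions are $1$ and $\operatorname{Re}z^l,\operatorname{Im}z^l$ for $l\ge1$. The eigenvalue for degree $l$ is

$$
2(l+1)\,l^2\big(\alpha(l-1)+\pi\gamma\beta\big)^2 .
$$

## 7. Recovery of Coordinates

The limiting energy involves only one second derivative, and only on the boundary. On a simply connected flat surface, this is enough to single out the affine functions.

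**Theorem 7.1 (Recovery theorem).** *Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain with smooth boundary, and let $\Sigma=\iota(\overline\Omega)$ for a smooth isometric embedding $\iota$. Put $x_i=\iota^{-1}(X_i)$. For admissible parameters with $\gamma=0$, there are almost surely orthogonal matrices $O_n$ such that*

$$
\max_{i\le n}\Big|Y_i-O_n\operatorname{Cov}(x_1)^{-1/2}(x_i-\mathbb Ex_1)\Big|\longrightarrow0 .
$$

*Moreover, $\lambda_3^{(n)}=o(\varepsilon^5)$, whereas $\varepsilon^{-5}\lambda_4^{(n)}\to\lambda_4>0$.*

*Proof.* Affine functions on $\Omega$ have zero energy. Conversely, suppose that $f\in\mathcal H$ and $\mathcal E(f)=0$. Then $\partial_\sigma^2f=\kappa_g\partial_\nu f$. The Dirichlet-to-Neumann map has order one, so iteration shows that $f$ is smooth on $\overline\Omega$.

Identify $\mathbb R^2$ with $\mathbb C$. The function $f_{zz}$ is holomorphic. If $\tau$ is the complex unit tangent, the boundary condition reads

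$$
0=\nabla^2f(\tau,\tau)=2\operatorname{Re}(f_{zz}\tau^2).
$$

Let $z(w)$ map the unit disc conformally onto $\Omega$. By the Kellogg–Warschawski theorem, it is smooth up to the boundary, with nonvanishing derivative. On the unit circle, $\tau$ is a real multiple of $iwz'(w)$. The holomorphic function

$$
w^2z'(w)^2f_{zz}(z(w))
$$

therefore has zero real part on the circle. It also vanishes at $w=0$, so it is identically zero. Hence $f_{zz}=0$, and $f$ is affine.

Thus $\lambda_3=0<\lambda_4$. By Theorem 6.1, every subsequential limit of the output coordinates is an orthonormal basis of the mean-zero affine functions in $L^2(p)$. These bases are exactly the orthogonal images of $\operatorname{Cov}(x_1)^{-1/2}(x-\mathbb Ex_1)$. ∎

## 8. Manifold Learning Interpretation and Comparisons

### 8.1 Comparison with Laplacian and Hessian Methods

In the interior, the LLE energy of a smooth function is of order $\varepsilon^4\int(\Delta f)^2p$, as predicted in [1]. On a surface with boundary, this functional has an infinite-dimensional null space, so it cannot determine the embedding. The selection takes place one order later, in a layer of width $\varepsilon$. The table compares the three continuum functionals.

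| Feature | Laplacian eigenmaps [1] | Hessian eigenmaps [3] | LLE with $\gamma=0$ |
|---|---|---|---|
| Penalized quantity | Gradient | Full Hessian | Second normal derivative |
| Location of the penalty | Interior | Interior | Boundary |
| Interior constraint | None | None | $\Delta f=0$ |
| Null space on a simply connected flat sheet | Constants | Affine functions | Affine functions |

### 8.2 Implications and Scope

Theorem 7.1 gives an explicit range of regularizers, $n\varepsilon^{11/2}\ll r\ll n\varepsilon^5$, in which LLE is consistent. At $r\sim\gamma n\varepsilon^5$ with $\gamma>0$, the spectral limit still exists. Nonconstant affine functions then have positive energy, because $\beta>0$.

The results concern two-dimensional manifolds with smooth boundary and $\varepsilon$-ball neighborhoods, in any fixed ambient dimension. We do not treat higher intrinsic dimension, nearest-neighbor neighborhoods, or corners. The last restriction matters for recovery: on a rectangle, the product of the two coordinates is harmonic and has zero second normal derivative along every side.

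## References

[1] M. Belkin and P. Niyogi, Laplacian eigenmaps for dimensionality reduction and data representation, *Neural Comput.* 15 (2003), 1373–1396.

[2] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[3] D. L. Donoho and C. Grimes, Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data, *Proc. Natl. Acad. Sci. USA* 100 (2003), 5591–5596.

[4] N. García Trillos and D. Slepčev, On the rate of convergence of empirical measures in ∞-transportation distance, *Canad. J. Math.* 67 (2015), 1358–1383.

[5] N. García Trillos and D. Slepčev, A variational approach to the consistency of spectral clustering, *Appl. Comput. Harmon. Anal.* 45 (2018), 239–281.

[6] B. Gustafsson, H.-O. Kreiss, and A. Sundström, Stability theory of difference approximations for mixed initial boundary value problems. II, *Math. Comp.* 26 (1972), 649–686.

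[7] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[8] A. Lyons, Towards spectral convergence of locally linear embedding on manifolds with boundary, arXiv preprint, 2025.

[9] S. T. Roweis and L. K. Saul, Nonlinear dimensionality reduction by locally linear embedding, *Science* 290 (2000), 2323–2326.

[10] D. Ting and M. I. Jordan, On nonlinear dimensionality reduction, linear smoothing and autoencoding, arXiv preprint, 2018.

[11] H.-T. Wu and N. Wu, Think globally, fit locally under the manifold setup: Asymptotic analysis of locally linear embedding, *Ann. Statist.* 46 (2018), 3805–3837.

[12] H.-T. Wu and N. Wu, When locally linear embedding hits boundary, *J. Mach. Learn. Res.* 24 (2023).
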